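# Near-Minimax Learning of Extensive-Form Games with Imperfect Information and Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the minimax regret in two-player zero-sum imperfect information extensive-form games (IIEFGs) with linear rewards, bandit feedback and access to composite features. The known bounds are $\widetilde{\mathcal O}(\sqrt{HXdT})$ and $\widetilde{\mathcal O}(\sqrt{H^2d\lambda T})$ in expectation. Here $H$ is the horizon, $X$ the number of information sets, $d$ the feature dimension, $T$ the number of episodes and $\lambda$ a balance coefficient. Both bounds have the form $\sqrt{H\Lambda dT}$, with tree size $\Lambda=X$ or $\Lambda=H\lambda$. We show that tree size and dimension need not multiply. When the features arrive after each episode, our algorithm has regret $\widetilde{\mathcal O}(\sqrt{H\Lambda T}+Hd^{3/4}\sqrt T)$. When they arrive before it, we obtain $\widetilde{\mathcal O}(Hd^{3/4}\sqrt T)$, even against a separate best response in every episode. These guarantees hold with high probability against adaptive opponents and need no exploration assumption. The algorithms solve convex programs of polynomial size. Lower bounds show that the optimal rates in the two settings are $\sqrt{\Lambda T}+\sqrt{dT\min(\Lambda,\sqrt d)}$ and $\sqrt{dT\min(\Lambda,\sqrt d)}$.

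## 1 Introduction

An imperfect information extensive-form game (Kuhn, 1953) models sequential play in which each player sees only an information set (*infoset*) containing the true state. If the game must be learned from sampled trajectories, a player with $X$ infosets and $A$ actions suffers regret of order $\sqrt{XAT}$, up to horizon and logarithmic factors (Bai et al., 2022; Fiegel et al., 2023). Function approximation aims to reduce this dependence on the size of the game.

The manuscript *Towards Provably Efficient Learning of Extensive-Form Games with Imperfect Information and Linear Function Approximation*, cited below as [TPE], introduced a model for this purpose. Rewards are linear in $d$ features. The learner receives *composite* features, which aggregate the state features over each infoset. The main theorems of [TPE] give expected regret $\widetilde{\mathcal O}(\sqrt{H^2d\lambda T})$ and $\widetilde{\mathcal O}(\sqrt{HXdT})$. Since $\lambda$ can be of order $X$, both multiply the dimension by the size of the tree. The accompanying lower bound is $\Omega(\sqrt{d\min(d,H)T})$. That work suggests $\sqrt{dHT}$ as the right rate and asks for high-probability guarantees. This leads to the question:

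*How does the optimal regret in linear IIEFGs depend on the dimension and on the size of the tree?*

We answer it in both feedback models of [TPE]. In the *offline* setting the composite features arrive before the episode, and in the *post-episode* setting they arrive after it. Our contributions are as follows.

- We construct an optimistic reward estimator, *probed least squares* (`PLS`), whose cumulative error is $\widetilde{\mathcal O}(Hd^{3/4}\sqrt T)$. It does not need the probabilities of reaching the infosets (Section 3).
- Combining it with online mirror descent (OMD) gives regret $\widetilde{\mathcal O}(\sqrt{H\Lambda T}+Hd^{3/4}\sqrt T)$ in the post-episode setting and $\widetilde{\mathcal O}(Hd^{3/4}\sqrt T)$ in the offline setting. Both hold with high probability, and the first yields approximate Nash equilibria in self-play (Section 4.2).
- We prove lower bounds for every tree size $\Lambda$. Up to logarithms, the product $\sqrt{\Lambda dT}$ is optimal for $\Lambda\le\sqrt d$, and our bounds are optimal for $\Lambda\ge\sqrt d$. In particular, $\sqrt{dHT}$ is not attainable against adaptive opponents (Section 4.3).

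Table 1: Regret bounds for linear IIEFGs. One can always take $\Lambda\le X$. Under the balance assumption of [TPE] one can take $\Lambda=H\lambda$.

| Algorithm | Setting | Regret |
|---|---|---|
| `LSFTRL` [TPE] | Post-episode | $\widetilde{\mathcal O}(\sqrt{H\Lambda dT})$ |
| `PLSOMD` (Theorem 4.1) | Post-episode | $\widetilde{\mathcal O}(\sqrt{H\Lambda T}+Hd^{3/4}\sqrt T)$ |
| Lower bound (Theorem 4.7) | Post-episode | $\widetilde\Omega(\sqrt{\Lambda T}+\sqrt{dT\min(\Lambda,\sqrt d)})$ |
| `LSOMD` [TPE], with exploration constant $\rho$ | Offline | $\widetilde{\mathcal O}(\sqrt{(d+1/\rho)HX^2T})$ |
| OFUL (Abbasi-Yadkori et al., 2011) on policy features | Offline | $\widetilde{\mathcal O}(Hd\sqrt T)$ |
| `PLSBR` (Theorem 4.2) | Offline | $\widetilde{\mathcal O}(Hd^{3/4}\sqrt T)$ |
| Lower bound (Theorem 4.7) | Offline | $\widetilde\Omega(\sqrt{dT\min(\Lambda,\sqrt d)})$ |

### 1.1 Related Work

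**Learning IIEFGs.** Tabular games with trajectory feedback are treated by Kozuno et al. (2021), Bai et al. (2022) and Fiegel et al. (2023). With full information, the optimal regret is essentially $\sqrt{T\log|\mathcal V|}$, where $\mathcal V$ is the set of reduced pure policies (Fan et al., 2024). This corresponds to our term $\sqrt{\Lambda T}$. For linear rewards, Zhao et al. (2025) give a published treatment closely related to [TPE], based on the same composite features.

**Linear bandits and unknown games.** Feeding optimistic reward estimates to a full-information learner is due to Sessa et al. (2019). With linear payoffs, their estimation cost is of order $d\sqrt T$.

The closest work to ours in technique is Jin (2026), where the exponent $3/4$ was discovered. For linear contextual bandits with $K$ adaptively chosen arms, shown before each round, Jin proves that the minimax regret is about $K^{1/4}\sqrt{dT}$ for $K\le d$ and $d^{3/4}\min(d,\log K)^{1/4}\sqrt T$ for $K\ge d$. The algorithms enumerate exponentially many ways to repair a ridge estimate.

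In a game, the arms are pure policies and $\log K$ can be of order $\Lambda$. Jin's bound then gives nothing better than $\min(\sqrt{\Lambda d},d)\sqrt T$, and it does not cover the post-episode setting. We use Jin's insight that large prediction errors can be corrected only a limited number of times, but implement it differently. Our lower bound adapts Jin's construction.

## 2 Preliminaries

We use the model of [TPE], written with rewards in place of losses.

**Partially Observable Markov Games.** The game has $H$ steps and finite layered state spaces $\mathcal S_h$. At state $s\in\mathcal S_h$, the max-player observes an infoset $x(s)\in\mathcal X_h$ and the min-player observes $y(s)\in\mathcal Y_h$. They choose $a\in\mathcal A$ and $b\in\mathcal B$. The max-player receives a random reward in $[-1,1]$ with mean $\bar r_h(s,a,b)$, and the min-player receives its negative. The next state is drawn from an unknown transition kernel. The states form a tree, and both players have perfect recall. Let $X=\sum_h|\mathcal X_h|$, $Y=\sum_h|\mathcal Y_h|$ and $A=|\mathcal A|\ge2$. The max-player is the learner and knows its own tree of infosets.

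**Sequence-form Representations.** Let $\mathcal Z_h=\mathcal X_h\times\mathcal A$ and $\mathcal Z=\bigcup_h\mathcal Z_h$. For $z\in\mathcal Z$, the number $\mu(z)$ is the product of the learner's action probabilities along the path ending in $z$. These vectors form a polytope $\Pi$. The opponent's policies $\nu$ are represented in the same way. If $p_{1:h}(s)$ is the product of the chance probabilities leading to $s$, then
$$\mathbb P^{\mu,\nu}(s,a,b)=p_{1:h}(s)\,\mu(x(s),a)\,\nu(y(s),b).\tag{1}$$
We write $\langle\mu,f\rangle=\sum_z\mu(z)f(z)$, summing over the domain of $f$.

**Assumption 2.1** (Linear rewards). *There are features $\phi(s,a,b)\in\mathbb R^d$ with $\|\phi(s,a,b)\|_2\le1$ and unknown vectors $\theta_h$ with $\|\theta_h\|_2\le\sqrt d$ such that $\bar r_h(s,a,b)=\langle\phi(s,a,b),\theta_h\rangle$.*

**Learning Protocol.** In episode $t$ the players use $\mu_t$ and $\nu_t$. The opponent may know the game and the entire history. The learner sees its own infosets, actions and rewards. For $z=(x,a)\in\mathcal Z_h$, define
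$$p_t(z)=\sum_{s\in x,\,b}p_{1:h}(s)\nu_t(y(s),b),\qquad \phi_t(z)=\sum_{s\in x,\,b}p_{1:h}(s)\nu_t(y(s),b)\phi(s,a,b),$$
and $f_t(z)=\langle\phi_t(z),\theta_h\rangle$. The value of $\mu$ against $\nu_t$ is $\langle\mu,f_t\rangle$.

The learner receives the *composite features* $\{\phi_t(z)\}_{z\in\mathcal Z}$, but not $p_t$. In the *offline* setting, $\nu_t$ is fixed and $\phi_t$ is revealed before $\mu_t$ is chosen. In the *post-episode* setting, $\phi_t$ is revealed when the episode ends.

**Tree Size.** An *envelope* is a known function $c:\mathcal Z\to(0,\infty)$ with $p_t\le c$ for all $t$. Its size is
$$\Lambda=\max_{\mu\in\Pi}\langle\mu,c\rangle.$$
The choice $c\equiv1$ is always valid. Then $\Lambda\le X$ is the largest number of infosets consistent with one pure policy. Assumption 4.1 of [TPE] implies $p_t\le\lambda p^\star$, where $p^\star$ is the sequence form of a known transition kernel on the infoset tree. The envelope $c=\lambda p^\star$ has $\Lambda=H\lambda$.

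**Regret Minimization.** The regret and the dynamic regret are
$$\mathrm{Reg}_T=\max_{\mu\in\Pi}\sum_{t=1}^T\langle\mu-\mu_t,f_t\rangle,\qquad \mathrm{DReg}_T=\sum_{t=1}^T\max_{\mu\in\Pi}\langle\mu-\mu_t,f_t\rangle.$$
The pseudo-regret studied in [TPE] is $\mathfrak R_T=\max_\mu\mathbb E\sum_t\langle\mu-\mu_t,f_t\rangle$. It satisfies $\mathfrak R_T\le\mathbb E\,\mathrm{Reg}_T\le\mathbb E\,\mathrm{DReg}_T\le2HT$.

**Additional Notations.** Let $\mathcal F_t$ contain the history together with $\mu_t$ and $\nu_t$, but not the trajectory of episode $t$. Put $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. We write $\|u\|_M^2=u^\top Mu$, and $M^+$ is the pseudoinverse. For $\delta\in(0,1)$, let
$$\iota=\log(8HXAT/\delta),\qquad \ell=1+\lceil\log_2T\rceil.$$
Then $\iota\ge2$ and $\ell\le\min(2\iota,T)$. The letter $C$ denotes universal constants, and tildes hide powers of $\iota$. Ties are broken by fixed measurable rules.

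## 3 Probed Least Squares

This section presents the estimator and its guarantee. One copy runs at each step $h$, so we drop $h$ from the notation. The pair $z_t\in\mathcal Z_h$ and the reward $r_t$ are those observed at step $h$ of episode $t$. All policies $\mu_t$ have full support.

### 3.1 Linear Reward Estimator

For weights $q$ on $\mathcal Z_h$ that are positive wherever $\phi_t\ne0$, put
$$Q_t[q]=\sum_{z}\mu_t(z)\frac{\phi_t(z)\phi_t(z)^\top}{q(z)},\qquad g_t[q]=\frac{\phi_t(z_t)\,r_t}{q(z_t)}.$$
Throughout, a fraction whose numerator contains $\phi_t(z)=0$ is read as zero. If $q$ is $\mathcal F_t$-measurable, Lemma A.1 gives
$$\mathbb E_t\,g_t[q]=Q_t[q]\,\theta.\tag{2}$$
The estimator of [TPE] corresponds to $q\equiv1$. The natural choice $q=p_t$ is unavailable. We know only that $p_t$ lies in
$$\mathcal K=\{\pi\in\mathbb R_{\ge0}^{\mathcal Z_h}:\ \langle\mu,\pi\rangle\le1\text{ for all }\mu\in\Pi\}.$$
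We will use two choices of $q$, and the parameters
$$\beta=d^{1/4},\qquad\gamma=\iota^3/(\beta\sqrt T).$$

**The objective.** Start from $V_1=I$ and define
$$w_t=\sum_z\mu_t(z)\|\phi_t(z)\|_{V_t^{-1}},\qquad q_t^\circ(z)=\frac{\|\phi_t(z)\|_{V_t^{-1}}}{w_t}.$$
Set $Q_t^\circ=Q_t[q_t^\circ]$, $g_t^\circ=g_t[q_t^\circ]$ and $V_{t+1}=V_t+Q_t^\circ$. A *dyadic interval* is a set $\{j2^k+1,\dots,(j+1)2^k\}$ with $j,k\ge0$. The least-squares objective is
$$F_t(\vartheta)=\|\vartheta\|_2^2+\sum_{\text{dyadic }\mathcal I\subseteq[t-1]}\Big\|\sum_{j\in\mathcal I}(g_j^\circ-Q_j^\circ\vartheta)\Big\|^2_{V_{1+\max\mathcal I}^{-1}}.\tag{3}$$

**The probes.** Each pair $i=(\tau,z)\in[T]\times\mathcal Z_h$ indexes a *probe*. It tests the prediction at $\phi_\tau(z)$ using only data from episode $\tau$ onward. Initialize $u_{i,\tau}=\phi_\tau(z)/\|\phi_\tau(z)\|_{V_\tau^{-1}}$ and $\omega_{i,1}=1$. In episode $t$, put
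$$\chi_t=\mathbb 1\{\beta w_t\le1\},\qquad\varepsilon_t(z)=\beta\|\phi_t(z)\|_{V_t^{-1}},\qquad v_{i,t}=\begin{cases}\chi_t\beta V_t^{-1}u_{i,t},&t\ge\tau,\\0,&t<\tau.\end{cases}$$
With $U_t=\sum_i\omega_{i,t}v_{i,t}v_{i,t}^\top$, choose a surrogate for $p_t$ by
$$\pi_t\in\arg\min_{\pi\in\mathcal K}\operatorname{tr}\big(U_t\,Q_t[\pi+\varepsilon_t]\big).\tag{4}$$
Set $q_t=\pi_t+\varepsilon_t$, $Q_t=Q_t[q_t]$ and $g_t=g_t[q_t]$. Then update
$$u_{i,t+1}=u_{i,t}-\beta Q_tv_{i,t}\quad(t\ge\tau),\qquad \omega_{i,t+1}=\omega_{i,t}\Big(1+\tfrac12\langle v_{i,t},g_t\rangle^2-\tfrac12\|v_{i,t}\|_{Q_t}^2\Big).\tag{5}$$

**The estimate.** Let $\mathcal C_t$ be the set of $\vartheta\in\mathbb R^d$ such that, for all $n\le t$ and all probes $i$,
$$\Big|\sum_{j<n}\langle v_{i,j},g_j-Q_j\vartheta\rangle\Big|\le5\iota\qquad\text{and}\qquad\big(|\langle\phi_n(z),\vartheta\rangle|\big)_{z}\in\mathcal K.\tag{6}$$
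These sets are closed, convex and decreasing in $t$. Let $\hat\theta_t$ minimize $F_t$ over $\mathcal C_t$, with $\hat\theta_t=0$ if $\mathcal C_t$ is empty. Define
$$\hat f_t(z)=\langle\phi_t(z),\hat\theta_t\rangle,\qquad \mathsf b_t(z)=(10\ell\iota+1)\varepsilon_t(z)+\gamma\frac{\|\phi_t(z)\|_{Q_t^+}^2}{q_t(z)}.\tag{7}$$
The output is
$$\tilde f_t(z)=\chi_t\cdot\operatorname{clip}\Big(\hat f_t(z)+\mathsf b_t(z);\ \min\{c(z),\sqrt d\,\|\phi_t(z)\|_2\}\Big),\tag{8}$$
where $\operatorname{clip}(\cdot\,;r)$ is the projection onto $[-r,r]$. The output depends on the past, on $\phi_t$ and on $\mu_t$. It does not use the trajectory of episode $t$.

### 3.2 Analysis

Concatenate the outputs of the $H$ copies and define
$$\mathcal E=\sum_{t=1}^T\Big[\max_{\mu\in\Pi}\langle\mu,(f_t-\tilde f_t)_+\rangle+\langle\mu_t,|\tilde f_t-f_t|\rangle\Big].$$
The first term measures underestimation of any policy. The second measures the error on the policy played. The following theorem is proved in Appendix B.

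**Theorem 3.1.** *For any adaptively chosen policies $\nu_t$ and full-support policies $\mu_t$, with probability at least $1-5\delta/8$,*
$$\mathcal E\le C\iota^3Hd^{3/4}\sqrt T.$$

**Technique Overview.** An adaptive opponent can align new features with old reward noise. This is why ordinary confidence intervals have width $\sqrt d\,\|\phi\|_{V^{-1}}$. A probe uses only noise drawn after its feature was fixed, so its test needs only a scalar martingale inequality.

These tests come too late to certify the current estimate. However, $\hat\theta_t$ minimizes increasing objectives over decreasing sets, which limits its future movement. A dyadic decomposition of that movement, in the style of Rademacher and Menshov, splits the current error into two parts. One is at most $\widetilde{\mathcal O}(\beta)\|\phi_t(z)\|_{V_t^{-1}}$. The other is $\langle\phi_t(z),\zeta_t\rangle$, where $\zeta_t$ is common to all infosets and $\sum_t\chi_t\|\zeta_t\|_{Q_t}^2=\widetilde{\mathcal O}(d/\beta^2)$. The two parts cost $\beta\sqrt{dT}$ and $d\sqrt T/\beta$, which balance at $\beta=d^{1/4}$.

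The variances of the tests depend on the unknown $p_t$. The optimality condition of (4) controls their weighted average for every possible $p_t$. The weights $\omega_{i,t}$ turn this into control of every single probe.

The recursion for $u_{i,t}$ is a version of the decorrelating weights of Deshpande et al. (2018). The recursion for $\omega_{i,t}$ is the Prod update of Cesa-Bianchi et al. (2007), used as in Blackwell approachability. The last term of (7) is a leverage bonus of the kind used by Zimmert & Lattimore (2022).

## 4 Probed Least-Squares Online Mirror Descent

This section turns the estimator into algorithms for both settings and shows that they are nearly optimal.

### 4.1 Algorithm Description

We use a weighted entropy on sequences, as in Fiegel et al. (2023) and [TPE]. Its divergence and mirror step are
$$D_c(\mu\|\mu')=\sum_zc(z)\Big(\mu(z)\log\frac{\mu(z)}{\mu'(z)}-\mu(z)+\mu'(z)\Big),$$
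$$\mathrm{Step}_\eta(\mu',f)=\arg\max_{\mu\in\Pi}\ \eta\langle\mu,f\rangle-D_c(\mu\|\mu').$$
Let $\mu^{\rm unif}$ be the uniform policy, and put $D=\Lambda\log(eXA)$.

---
**Algorithm 1** `PLSOMD` (post-episode setting)

Set $\eta=\min\{1,\sqrt{D/(HT)}\}$ and $\mu_1=\mu^{\rm unif}$. For $t=1,\dots,T$:

1. Play $\mu_t$, observe the trajectory, and receive $\phi_t$.
2. Compute $\tilde f_t$ by (8) and update the $H$ copies of `PLS`.
3. Set $\mu_{t+1}=\mathrm{Step}_\eta(\mu_t,\tilde f_t)$.

---

In the offline setting the learner can evaluate (8) before playing. Write $\tilde f_t[\mu]$ for the output that would result from $\mu_t=\mu$. An inner loop finds policies that are, on average, nearly best responses to their own estimates.

---
**Algorithm 2** `PLSBR` (offline setting)

Set $c\equiv1$, $J=\lceil4DXT\rceil$ and $\eta=\sqrt{D/(JX)}$. For $t=1,\dots,T$:

1. Receive $\phi_t$. Set $\mu^{(1)}=\mu^{\rm unif}$ and $\mu^{(j+1)}=\mathrm{Step}_\eta(\mu^{(j)},\tilde f_t[\mu^{(j)}])$ for $j<J$.
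2. Draw $j$ uniformly from $[J]$ and play $\mu_t=\mu^{(j)}$.
3. Update the $H$ copies of `PLS` with $\mu_t$ and the observed trajectory.

---

Appendix C describes the convex programs involved.

### 4.2 Analysis

The results of this subsection are proved in Appendix D.

**Theorem 4.1.** *In the post-episode setting, with probability at least $1-\delta$,* `PLSOMD` *satisfies*
$$\mathrm{Reg}_T\le2\sqrt{H\Lambda T\log(eXA)}+C\iota^3Hd^{3/4}\sqrt T.$$

**Theorem 4.2.** *In the offline setting, with probability at least $1-\delta$,* `PLSBR` *satisfies*
$$\mathrm{Reg}_T\le\mathrm{DReg}_T\le C\iota^3Hd^{3/4}\sqrt T.$$

**Remark 4.3.** *Theorem 4.1 replaces $\sqrt{HXdT}$ by $\sqrt{HXT}+Hd^{3/4}\sqrt T$, and $\sqrt{H^2d\lambda T}$ by $H\sqrt{\lambda T}+Hd^{3/4}\sqrt T$. On large trees this saves a factor $\sqrt d$. Theorem 4.2 is in the setting for which the theorems of [TPE] are stated. It removes $\rho$, $\lambda$ and all polynomial dependence on $X$. Taking $\delta=1/T$ gives the same rates in expectation.*

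**Corollary 4.4.** *Suppose each player runs* `PLSOMD` *with $c\equiv1$ on its own composite features. With probability at least $1-2\delta$, the average sequence-form policies form an $\epsilon$-Nash equilibrium after $T=\widetilde{\mathcal O}\big((H(X+Y)+H^2d^{3/2})/\epsilon^2\big)$ episodes. The hidden logarithms involve the sizes of both players' trees.*

A smaller bound is available when there are few action sequences, however many infosets there are.

**Proposition 4.5.** *If $K=A^H\le d$, variants of the two algorithms satisfy Theorems 4.1 and 4.2 with $d^{3/4}$ replaced by $K^{1/4}\sqrt d$.*

For very small trees, the rate of [TPE] is the right one. The stability argument there (Lemma E.2) multiplies an inequality by a loss estimate that can be negative. We therefore give a short independent proof, using a truncated form of that estimator. We do not claim the rate as new.

**Proposition 4.6** (The rate of [TPE]). *In the post-episode setting, there is an algorithm with $\mathfrak R_T\le2\sqrt{5H\Lambda dT\log(eXA)}$.*

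### 4.3 Regret Lower Bound

The next theorem is proved in Appendix E. It concerns pseudo-regret, the smallest of our three regret notions.

**Theorem 4.7.** *There are universal constants $c_0,d_0>0$ with the following property. Let $d\ge d_0$, $m\ge1$ and $T\ge d^2$. There are a game tree and a feature map with $H=2$, $A\le d$ and $X=1+Am$, in which $c\equiv1$ has size $\Lambda=m+1$, such that:*

*(a) for every algorithm in either setting, some linear rewards and some opponent force*
$$\mathfrak R_T\ge c_0\sqrt{dT\min(m,\sqrt d)/\log T};$$

*(b) if $T\ge m$, then for every post-episode algorithm, some linear rewards and some opponent force $\mathfrak R_T\ge\sqrt{mT}/4$.*

Since $H\le1+\log_2X$ by Lemma A.1, powers of $H$ are logarithmic factors in this model. Combining Theorems 4.1, 4.2 and 4.7 with Proposition 4.6 gives the following.

**Corollary 4.8.** *Let $d\ge d_0$, let $\Lambda\ge2$ be an integer, and let $T\ge\max(d^2,\Lambda)$. Up to powers of $\log(XAT)$, the pseudo-regret rates below are achievable in every game of tree size $\Lambda$. Up to the same factors, they are unavoidable in games with $XA\le\Lambda d^2$.*

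| | $\Lambda\le\sqrt d$ | $\sqrt d\le\Lambda\le d^{3/2}$ | $\Lambda\ge d^{3/2}$ |
|---|---|---|---|
| Offline | $\sqrt{\Lambda dT}$ | $d^{3/4}\sqrt T$ | $d^{3/4}\sqrt T$ |
| Post-episode | $\sqrt{\Lambda dT}$ | $d^{3/4}\sqrt T$ | $\sqrt{\Lambda T}$ |

**Remark 4.9.** *The same games satisfy the balance assumption of [TPE] with $\lambda=m$, so the table also holds with $\lambda$ in place of $\Lambda$. The opponent in part (a) has exponentially many actions, knows the reward parameter, and reacts to past actions and rewards. Our upper bounds allow all of this.*

## 5 Conclusion

We have characterized the regret of linear IIEFGs in terms of the dimension, the tree size $\Lambda$ and the number of episodes, up to logarithmic factors. Once $\Lambda\ge\sqrt d$, unknown rewards cost an additive $d^{3/4}\sqrt T$. Receiving the features late costs a further $\sqrt{\Lambda T}$.

We have not determined the sharp powers of $H$ and of the logarithms, or the optimal rate against oblivious opponents. Our estimator also stores a probe for every past feature. Whether the same regret is possible with the lighter updates of [TPE] remains open.

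## A Properties of the Game

**Lemma A.1.** *Fix $h$, and let $z\in\mathcal Z_h$.*

*(a) $\mathbb P(z_t=z\mid\mathcal F_t)=\mu_t(z)p_t(z)$ and $\mathbb E_t[\mathbb 1\{z_t=z\}r_t]=\mu_t(z)f_t(z)$.*

*(b) $\sum_{z\in\mathcal Z_h}\mu(z)p_t(z)=1$ for all $\mu\in\Pi$. Also $\max\{\|\phi_t(z)\|_2,|f_t(z)|\}\le p_t(z)\le1$. In particular, $p_t$ and $|f_t|$ belong to $\mathcal K$.*

*(c) $|\mathcal X_h|\ge A^{h-1}$, so $\mu^{\rm unif}(z)=A^{-h}\ge1/(XA)$.*

*Proof.* Summing (1) over $s\in x$ and $b$, with or without the factor $\bar r_h(s,a,b)$, gives (a). The same calculation for any $\mu$ shows that $\mu p_t$ is a probability distribution on $\mathcal Z_h$. Choosing $\mu$ with $\mu(z)=1$ gives $p_t(z)\le1$. The other bounds in (b) follow from the triangle inequality. For (c), every pair $(x,a)$ before the last step has a child infoset, and perfect recall makes the children of distinct pairs distinct. ∎

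## B Properties of the Probed Least-Squares Estimator

Fix a step $h$ and put $N=XAT$. Lemmas B.1–B.4 hold for every $\beta>0$. The quantities $w_t,\chi_t,v_{i,t},\omega_{i,t},q_t^\circ,q_t$ are $\mathcal F_t$-measurable, even when the learner computes them only after the episode.

### B.1 The Least-Squares Objective

**Lemma B.1.**

*(a) $\sum_tw_t^2\le4d\iota$.*

*(b) For every $\vartheta\in\mathcal C_t$, $\ \|\vartheta-\hat\theta_t\|_{V_t}^2\le\ell\,(F_t(\vartheta)-F_t(\hat\theta_t))$.*

*(c) With probability at least $1-2\ell e^{-\iota}$, $\ F_T(\theta)\le65d\iota^3$.*

*Proof.* (a) Since $V_t\succeq I$, Lemma A.1 gives $w_t\le1$. By definition, $\operatorname{tr}(V_t^{-1}Q_t^\circ)=w_t^2$. Hence
$$\log\det V_{t+1}-\log\det V_t\ge\log(1+w_t^2)\ge w_t^2/2.$$
Using $\|\phi\|_2\le\sqrt{\operatorname{tr}V_t}\,\|\phi\|_{V_t^{-1}}$, we also have
$$\operatorname{tr}Q_t^\circ\le w_t\sqrt{\operatorname{tr}V_t}\sum_z\mu_t(z)\|\phi_t(z)\|_2\le\sqrt{\operatorname{tr}V_t}.$$
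Thus $\sqrt{\operatorname{tr}V_t}$ grows by at most $1/2$ per episode, and $\operatorname{tr}V_{T+1}\le d(1+T)^2$. It follows that $\log\det V_{T+1}\le2d\iota$, which proves (a).

(b) Write $Q^\circ_{\mathcal I}=\sum_{j\in\mathcal I}Q_j^\circ$. Partition $[t-1]$ into a family $\mathcal P$ of at most $\ell-1$ dyadic intervals. Then $V_tu=u+\sum_{\mathcal I\in\mathcal P}Q_{\mathcal I}^\circ u$. By Cauchy–Schwarz and the monotonicity of $V_t$,
$$\|u\|_{V_t}^2=\|V_tu\|_{V_t^{-1}}^2\le\ell\Big(\|u\|_2^2+\sum_{\mathcal I\in\mathcal P}\|Q_{\mathcal I}^\circ u\|^2_{V_{1+\max\mathcal I}^{-1}}\Big).$$
The bracket is at most the quadratic part of $F_t$ evaluated at $u$. For $u=\vartheta-\hat\theta_t$, that quadratic part is at most $F_t(\vartheta)-F_t(\hat\theta_t)$, because $\langle\nabla F_t(\hat\theta_t),u\rangle\ge0$.

(c) We use the hyperbolic cosine method of Pinelis (1994). Let $\xi_t=g_t^\circ-Q_t^\circ\theta$. By (2), $\mathbb E_t\xi_t=0$. Since $\|g_t^\circ\|_{V_t^{-1}}\le w_t$, we have $\|\xi_t\|_{V_t^{-1}}\le2w_t$.

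Fix a length $2^k$. Let $S_t$ be the sum of $\xi_j$ over those $j<t$ lying in the same dyadic interval of length $2^k$ as $t$. Define $R_t\ge0$ by letting $R_t^2$ be $\|S_t\|_{V_t^{-1}}^2$ plus the terms of $F_t(\theta)$ with $|\mathcal I|=2^k$. Whether or not $t$ ends its interval,
$$R_{t+1}^2=R_t^2-\|S_t\|_{V_t^{-1}}^2+\|S_t+\xi_t\|_{V_{t+1}^{-1}}^2\le R_t^2+4w_t^2+2S_t^\top V_t^{-1}\xi_t.$$
The right side lies in $[(R_t-2w_t)^2,(R_t+2w_t)^2]$, and its conditional mean is the midpoint. For $\alpha>0$, the function $x\mapsto\cosh(\alpha\sqrt x)$ is increasing and convex. Therefore
$$\mathbb E_t\cosh(\alpha R_{t+1})\le\cosh(\alpha R_t)\cosh(2\alpha w_t)\le\cosh(\alpha R_t)e^{2\alpha^2w_t^2}.$$
So $\cosh(\alpha R_t)\exp(-2\alpha^2\sum_{j<t}w_j^2)$ is a supermartingale, and (a) gives $\mathbb E\cosh(\alpha R_T)\le e^{8\alpha^2d\iota}$. Optimizing Markov's inequality over $\alpha$ yields $\mathbb P(R_T^2\ge32d\iota^2)\le2e^{-\iota}$. A union bound over at most $\ell$ lengths gives $F_T(\theta)\le d+32\ell d\iota^2\le65d\iota^3$. ∎

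### B.2 Variance of the Probes

Let $G_t=I-\chi_t\beta^2V_t^{-1}Q_t$. Then (5) reads $u_{i,t+1}=G_t^\top u_{i,t}$.

**Lemma B.2.**

*(a) Every probe satisfies $\sum_t\|v_{i,t}\|_{Q_t}^2\le1$ and $|\langle v_{i,t},g_t\rangle|\le1$.*

*(b) Every $u\in\mathbb R^d$ satisfies*
$$\chi_t\beta^2\|u\|_{Q_t}^2\le\|u\|_{V_t}^2,\qquad\|G_tu\|_{V_t}^2+\chi_t\beta^2\|G_tu\|_{Q_t}^2\le\|u\|_{V_{t+1}}^2.$$

*Proof.* Put $M=\chi_t\beta^2V_t^{-1/2}Q_tV_t^{-1/2}$. Since $q_t\ge\varepsilon_t$, we have $\operatorname{tr}M\le\chi_t\beta w_t\le1$. So $0\preceq M\preceq I$, which is the first claim of (b). The second follows from $V_t^{1/2}G_t=(I-M)V_t^{1/2}$, from $(I-M)^2(I+M)\preceq I$, and from $V_t\preceq V_{t+1}$.

For (a), let $i=(\tau,z)$ and $t\ge\tau$. Then $V_t^{-1/2}u_{i,t+1}=(I-M)V_t^{-1/2}u_{i,t}$. As $(I-M)^2\preceq I-M$,
$$\|u_{i,t+1}\|_{V_{t+1}^{-1}}^2\le\|u_{i,t}\|_{V_t^{-1}}^2-\|v_{i,t}\|_{Q_t}^2.$$
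Telescoping gives the first claim, and also $\|u_{i,t}\|_{V_t^{-1}}\le1$. Finally, $q_t\ge\varepsilon_t$ implies $\|g_t\|_{V_t^{-1}}\le1/\beta$, so $|\langle v_{i,t},g_t\rangle|\le1$. ∎

In particular, all weights $\omega_{i,t}$ are positive and $U_t\succeq0$.

**Lemma B.3.** *With probability at least $1-3Ne^{-\iota}$, $\ \theta\in\mathcal C_T$.*

*Proof.* The second condition in (6) holds by Lemma A.1. We check the first.

Put $a(z)=\mu_t(z)\|\phi_t(z)\|_{U_t}^2$. The objective of (4) is $\sum_za(z)/(\pi(z)+\varepsilon_t(z))$. Since $p_t\in\mathcal K$, its derivative at $\pi_t$ in the direction $p_t-\pi_t$ is nonnegative. Together with $|r_t|\le1$, this gives
$$\mathbb E_t\|g_t\|_{U_t}^2\le\sum_z\frac{a(z)p_t(z)}{q_t(z)^2}\le\sum_z\frac{a(z)\pi_t(z)}{q_t(z)^2}\le\sum_z\frac{a(z)}{q_t(z)}=\operatorname{tr}(U_tQ_t).$$
By (5), the total weight $\sum_i\omega_{i,t}$ changes by $\frac12(\|g_t\|_{U_t}^2-\operatorname{tr}(U_tQ_t))$. It is therefore a nonnegative supermartingale, and it starts at most at $N$. By Ville's inequality, all weights stay below $e^\iota$ with probability at least $1-Ne^{-\iota}$.

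We have $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. Hence $\log(1+(x-y)/2)\ge x/4-3y/4$ for $x,y\in[0,1]$. Apply this to each factor of $\omega_{i,T+1}$ and use Lemma B.2(a). On the event above,
$$\sum_t\langle v_{i,t},g_t\rangle^2\le4\iota+3\qquad\text{for all }i.\tag{9}$$

Now fix $i$ and a sign, and let $Z_t=\pm\frac12\langle v_{i,t},g_t\rangle\in[-\frac12,\frac12]$. Then $\mathbb E_te^{Z_t-Z_t^2}\le1+\mathbb E_tZ_t\le e^{\mathbb E_tZ_t}$. By Ville's inequality, with probability at least $1-e^{-\iota}$,
$$\sum_{j<n}(Z_j-\mathbb E_jZ_j)\le\sum_{j<n}Z_j^2+\iota\qquad\text{for all }n.$$
Take a union bound over at most $2N$ choices. By (2) and (9),
$$\Big|\sum_{j<n}\langle v_{i,j},g_j-Q_j\theta\rangle\Big|\le4\iota+\tfrac32\le5\iota.\qquad∎$$

### B.3 Decomposition of the Estimation Error

The next lemma is deterministic. The vectors $\zeta_t$ may depend on the whole run.

**Lemma B.4.** *If $\theta\in\mathcal C_T$, there are $\zeta_1,\dots,\zeta_T\in\mathbb R^d$ such that*
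$$|f_t(z)-\hat f_t(z)-\langle\phi_t(z),\zeta_t\rangle|\le10\ell\iota\,\varepsilon_t(z)\quad\text{for all }t,z,\tag{10}$$
$$\sum_t\chi_t\|\zeta_t\|_{Q_t}^2\le2\ell^3F_T(\theta)/\beta^2.\tag{11}$$

*Proof.* Put $m_t=F_t(\hat\theta_t)\ge0$ for $t\le T$. Set $\hat\theta_{T+1}=\theta$ and $m_{T+1}=F_T(\theta)$. If $n\le T$ and $n\le n'\le T+1$, then $\hat\theta_{n'}\in\mathcal C_n$ and $F_n(\hat\theta_{n'})\le m_{n'}$. Lemma B.1(b) gives
$$\|\hat\theta_{n'}-\hat\theta_n\|_{V_n}^2\le\ell(m_{n'}-m_n).\tag{12}$$
In particular, $m_t$ is nondecreasing.

Define $n_k(t)=\min\{T,2^k\lceil t/2^k\rceil\}$ for $0\le k<\ell$, and $n_\ell(t)=T+1$. Then $n_0(t)=t$ and $n_{\ell-1}(t)=T$. For $0\le k<\ell$, put
$$\Delta_{t,k}=\hat\theta_{n_{k+1}(t)}-\hat\theta_{n_k(t)},\qquad\zeta_{t,k}=G_tG_{t+1}\cdots G_{n_k(t)-1}\Delta_{t,k},$$
where an empty product is the identity. Let $\zeta_t=\sum_k\zeta_{t,k}$, and note that $\sum_k\Delta_{t,k}=\theta-\hat\theta_t$.

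*Proof of (10).* Take the probe $i=(t,z)$ and $n=n_k(t)$. By (5), $u_{i,t}-u_{i,n}=\beta\sum_{j<n}Q_jv_{i,j}$. Both estimates defining $\Delta_{t,k}$ lie in $\mathcal C_n$. Subtracting their constraints (6) gives
$$|\langle u_{i,t}-u_{i,n},\Delta_{t,k}\rangle|\le10\beta\iota.$$
Moreover, $\langle u_{i,n},\Delta_{t,k}\rangle=\langle u_{i,t},\zeta_{t,k}\rangle$. Multiply by $\|\phi_t(z)\|_{V_t^{-1}}$ and sum over $k$ to obtain (10).

*Proof of (11).* Fix $k$ and group the episodes by $n=n_k(t)$. Each group is an interval ending at $n$. On a group, $n'=n_{k+1}(t)$ is constant, so $\Delta=\Delta_{t,k}$ is constant too. Thus $\zeta_{n,k}=\Delta$, and $\zeta_{t,k}=G_t\zeta_{t+1,k}$ for the other members. For those members, Lemma B.2(b) gives
$$\chi_t\beta^2\|\zeta_{t,k}\|_{Q_t}^2\le\|\zeta_{t+1,k}\|_{V_{t+1}}^2-\|\zeta_{t,k}\|_{V_t}^2.$$
For $t=n$, the left side is at most $\|\Delta\|_{V_n}^2$. By telescoping and (12), its sum over the group is at most
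$$2\|\Delta\|_{V_n}^2\le2\ell(m_{n'}-m_n).$$

The intervals $(n,n']$ of different groups are disjoint. Indeed, for $k<\ell-1$ we have $n'\le\min(T,n+2^k)$, which is the endpoint of the next group if there is one. For $k=\ell-1$ there is only one group. Hence
$$\sum_t\chi_t\beta^2\|\zeta_{t,k}\|_{Q_t}^2\le2\ell F_T(\theta).$$
Now (11) follows from $\|\zeta_t\|_{Q_t}^2\le\ell\sum_k\|\zeta_{t,k}\|_{Q_t}^2$. ∎

### B.4 Proof of Theorem 3.1

The events of Lemmas B.1(c) and B.3 hold at all $H$ steps, except with probability at most $5HNe^{-\iota}=5\delta/8$. Assume they hold, and consider the contribution of one step to $\mathcal E$.

If $\chi_t=0$, then $\tilde f_t=0$. The episode contributes at most $2\le2\beta w_t$.

Suppose $\chi_t=1$. Define
$$\kappa_t=\frac{\|\zeta_t\|_{Q_t}^2}{4\gamma},\qquad o_t=\big(|f_t-\hat f_t|-\mathsf b_t\big)_+.$$
We claim that
$$\max_{\mu\in\Pi}\langle\mu,o_t\rangle\le2\kappa_t.\tag{13}$$
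Since $\mu_t$ has full support, every $\phi_t(z)$ lies in the range of $Q_t$. Therefore
$$|\langle\phi_t(z),\zeta_t\rangle|\le\|\phi_t(z)\|_{Q_t^+}\|\zeta_t\|_{Q_t}\le\gamma\frac{\|\phi_t(z)\|_{Q_t^+}^2}{q_t(z)}+\kappa_t\big(\pi_t(z)+\varepsilon_t(z)\big).$$
If $\kappa_t\le1$, then (7) and (10) give $o_t\le\kappa_t\pi_t$, and (13) follows from $\pi_t\in\mathcal K$. If $\kappa_t>1$, then (13) follows because both $|f_t|$ and $|\hat f_t|$ lie in $\mathcal K$.

The clipping interval in (8) contains $f_t(z)$. Hence
$$(f_t-\tilde f_t)_+\le o_t,\qquad|\tilde f_t-f_t|\le2\mathsf b_t+o_t.$$
Also,
$$\langle\mu_t,\mathsf b_t\rangle=(10\ell\iota+1)\beta w_t+\gamma\operatorname{tr}(Q_t^+Q_t)\le(10\ell\iota+1)\beta w_t+\gamma d.\tag{14}$$
The episode thus contributes at most $4\kappa_t+2\langle\mu_t,\mathsf b_t\rangle$.

Sum over episodes, using (11), Lemma B.1(c) and $\sum_tw_t\le2\sqrt{d\iota T}$. One step contributes at most
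$$C\Big(\frac{d\iota^6}{\beta^2\gamma}+\gamma dT+\iota^{5/2}\beta\sqrt{dT}\Big).\tag{15}$$
For our choice of $\beta$ and $\gamma$, each term in the bracket is at most $\iota^3d^{3/4}\sqrt T$. Summing over $h$ completes the proof. ∎

## C Computation

Let $\mathrm{ch}(x,a)$ be the set of child infosets of $(x,a)$. By backward induction, a nonnegative vector $\pi$ on $\mathcal Z_h$ belongs to $\mathcal K$ if and only if there are numbers $\upsilon(x)$ satisfying, for all $a$,
$$\upsilon(x)\ge\pi(x,a)\ \ (x\in\mathcal X_h),\qquad\upsilon(x)\ge\sum_{x'\in\mathrm{ch}(x,a)}\upsilon(x')\ \ (x\in\mathcal X_{h'},\ h'<h),\qquad\sum_{x\in\mathcal X_1}\upsilon(x)\le1.$$
So $\mathcal K$ is described by $\mathcal O(XA)$ linear inequalities.

Problem (4) minimizes a nonnegative combination of reciprocals over this set, which is a second-order cone program. Computing $\hat\theta_t$ is a convex quadratic program with $\mathcal O(XAT^2)$ linear constraints. The mirror step is an entropy projection in $XA$ variables. The remaining operations are matrix updates for at most $XAT$ probes.

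The number and size of these programs are polynomial in $X,A,d,T$. They do not depend on the number of states or opponent actions. Our analysis assumes real arithmetic and exact solutions.

## D Proof of Regret Guarantees

### D.1 The Penalty and Stability Terms

The following bound is standard. Operations on vectors are coordinatewise.

**Lemma D.1.** *Let $\mu_1=\mu^{\rm unif}$ and $\mu_{t+1}=\mathrm{Step}_\eta(\mu_t,\bar f_t)$, where $\eta\bar f_t\le c$. Then the iterates have full support, and every $\mu\in\Pi$ satisfies*
$$\sum_t\langle\mu-\mu_t,\bar f_t\rangle\le\frac D\eta+\eta\sum_t\langle\mu_t,\bar f_t^{\,2}/c\rangle.$$
*The same holds with $\Pi$ replaced by any closed convex subset containing $\mu^{\rm unif}$.*

*Proof.* Full support follows because $x\log x$ has slope $-\infty$ at zero. Put $\mu'=\mu_te^{\eta\bar f_t/c}$. Then $\mu_{t+1}$ is the $D_c$-projection of $\mu'$, so $D_c(\mu\|\mu_{t+1})\le D_c(\mu\|\mu')$. The three-point identity gives
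$$\eta\langle\mu-\mu_t,\bar f_t\rangle=D_c(\mu\|\mu_t)-D_c(\mu\|\mu')+D_c(\mu_t\|\mu').$$
Since $e^x-1-x\le x^2$ for $x\le1$, the last term is at most $\eta^2\langle\mu_t,\bar f_t^{\,2}/c\rangle$. Sum over $t$. By Lemma A.1(c), $D_c(\mu\|\mu_1)\le\Lambda\log(XA)+\Lambda=D$. ∎

### D.2 Proofs of Theorem 4.1 and Corollary 4.4

If $D>HT$, then $\mathrm{Reg}_T\le2HT\le2\sqrt{DHT}$. Otherwise $\eta=\sqrt{D/(HT)}\le1$. Since $|\tilde f_t|\le c$,
$$\langle\mu_t,\tilde f_t^{\,2}/c\rangle\le\langle\mu_t,|\tilde f_t|\rangle\le H+\langle\mu_t,|\tilde f_t-f_t|\rangle.$$
By the definition of $\mathcal E$ and Lemma D.1,
$$\mathrm{Reg}_T\le\max_\mu\sum_t\langle\mu-\mu_t,\tilde f_t\rangle+\mathcal E\le\frac D\eta+\eta HT+2\mathcal E=2\sqrt{DHT}+2\mathcal E.$$
Theorem 3.1 now gives Theorem 4.1.

By bilinearity, the duality gap of the average sequence-form policies equals the sum of the two players' regrets divided by $T$. Applying Theorem 4.1 to each player proves Corollary 4.4. ∎

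### D.3 Proof of Theorem 4.2

Let $\mu_t^\star$ be a best response to $\nu_t$. Apply Lemma D.1 to the inner loop, where $|\tilde f_t[\mu^{(j)}]|\le1$ and $\Lambda\le X$. This gives
$$\frac1J\sum_{j=1}^J\big\langle\mu_t^\star-\mu^{(j)},\tilde f_t[\mu^{(j)}]\big\rangle\le2\sqrt{DX/J}\le T^{-1/2}.$$
So $\Xi_t=\langle\mu_t^\star-\mu_t,\tilde f_t\rangle$ has mean at most $T^{-1/2}$, conditionally on the history and $\nu_t$.

By (8) and Lemma A.1, $|\tilde f_t|\le\sqrt d\,p_t$. Hence $|\Xi_t|\le2H\sqrt d$. The Azuma–Hoeffding inequality gives
$$\sum_t\Xi_t\le\sqrt T+2H\sqrt{2dT\iota}$$
with probability at least $1-e^{-\iota}\ge1-\delta/8$. Since $\mathrm{DReg}_T\le\sum_t\Xi_t+\mathcal E$, Theorem 3.1 completes the proof. ∎

### D.4 Proof of Proposition 4.5

Take $\beta=K^{1/4}$ and $\gamma=\iota^3\beta^{-1}\sqrt{d/(KT)}$, so that $\gamma KT=\iota^3K^{1/4}\sqrt{dT}$. If $\gamma K>1$, the bound $2HT$ suffices. Otherwise, run the mirror steps over
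$$\Pi'=(1-\gamma K)\Pi+\gamma K\mu^{\rm unif}.$$
Then $\mu_t(z)\ge\gamma$ for all $z$. Replacing the comparators by their images in $\Pi'$ costs at most $2H\gamma KT$.

Replace the bonus by $\mathsf b_t=10\ell\iota\,\varepsilon_t+\gamma q_t/\mu_t$. We have
$$|\langle\phi_t(z),\zeta_t\rangle|\le\gamma\frac{q_t(z)}{\mu_t(z)}+\frac{\mu_t(z)\langle\phi_t(z),\zeta_t\rangle^2}{4\gamma q_t(z)}.$$
Together with (10), this gives $\sum_zo_t(z)\le\kappa_t$, so (13) still holds.

Testing $\pi_t\in\mathcal K$ against $\mu^{\rm unif}$ gives $\sum_z\pi_t(z)\le K$. Also $\gamma\sum_z\varepsilon_t(z)\le\langle\mu_t,\varepsilon_t\rangle=\beta w_t$. Hence the bounds (14) and (15) hold with $\gamma d$ replaced by $\gamma K$. This yields $\mathcal E\le C\iota^3HK^{1/4}\sqrt{dT}$. Appendices D.2 and D.3 then apply with comparators in $\Pi'$. ∎

### D.5 Proof of Proposition 4.6

We may assume $\eta=\sqrt{D/(5HdT)}\le1$, since otherwise the bound $2HT$ suffices. At each step put
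$$Q=Q_t[c],\qquad\check f(z)=\phi_t(z)^\top Q^+g_t[c],\qquad s(z)=\|\phi_t(z)\|_{Q^+}^2.$$
By (2) and full support, $\mathbb E_t\check f=f_t$. Since $p_t\le c$, we have $\mathbb E_t\,g_t[c]g_t[c]^\top\preceq Q$, and so $\mathbb E_t\check f^2\le s$. Also $\langle\mu_t,s/c\rangle\le d$ at each step.

Run the mirror steps on the vector defined coordinatewise by
$$\bar f_t=\begin{cases}c,&\eta s>c^2,\\ \min\{\check f,\ c/(2\eta)\}+\eta s/(2c),&\eta s\le c^2.\end{cases}$$
In both cases,
$$\eta\bar f_t\le c,\qquad0\le\mathbb E_t\bar f_t-f_t\le2\eta s/c,\qquad\mathbb E_t\bar f_t^{\,2}\le3s.$$
In the first case these follow from $|f_t|\le c$ and $c^2<\eta s$. In the second, the inequality $(x-y)_+\le x^2/(4y)$ for $y>0$ bounds the truncation bias by $\eta s/(2c)$, and $\mathbb E_t\bar f_t^{\,2}\le2s+\eta^2s^2/(2c^2)\le3s$.

Take expectations in Lemma D.1 for a fixed comparator. This gives $\mathfrak R_T\le D/\eta+5\eta HdT=2\sqrt{5DHdT}$. ∎

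## E Proof of Regret Lower Bound

Part (a) follows the scheme of Jin (2026). In each phase, the opponent hides a good action in directions of high posterior variance, and the trace of the posterior precision measures what has been revealed. We adapt this scheme to bounded rewards, a fixed comparator and a prescribed number of infosets. We also use menus that are orthogonal after whitening, so that each phase is an ordinary multi-armed bandit.

Assume $d$ is sufficiently large, and let $k$ be the largest odd integer at most $d/2$. Put
$$\alpha=\frac1{\sqrt k},\qquad J=\min\Big\{m,\Big\lfloor\frac{\sqrt d}{100}\Big\rfloor\Big\},\qquad n=\Big\lfloor\frac TJ\Big\rfloor,$$
$$\sigma^2=\frac1{16\log T},\qquad\rho^2=\frac{\sigma^2\sqrt k}{400n},\qquad\Delta=\frac{\rho k^{1/4}}2.$$
Since $T\ge d^2$, we have $n\ge d^{3/2}$ and $32\rho^2\le1/(4d)$.

### E.1 The Game

Let $\mathcal M$ be a finite $\epsilon$-net inside the ball of radius $1/(2\sqrt d)$, where $\epsilon\sqrt d\le\min\{\Delta/4,\sigma T^{-2}\}$. Include $0$ and the vectors $\pm e_i/(2\sqrt d)$ in $\mathcal M$.

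Let $\mathcal A=[k]$ and $\mathcal B=[m]\times\mathcal M^k$. An opponent action $b=(j,\psi_1,\dots,\psi_k)$ consists of a *label* $j$ and a *menu* $(\psi_a)_a$. Set $\phi(s,a,b)=\psi_a$. There is one initial state. The second state records both first actions, and the opponent observes it. The learner observes only its own first action and the label.

Thus $X=1+km$, and $c\equiv1$ has size $m+1$. The uniform kernel on labels gives $\lambda=m$.

The first reward is zero, with $\theta_1=0$. For $\|\theta\|_2\le\sqrt d$, the second reward is
$$\langle\psi_a,\theta\rangle+\xi\,\mathbb 1\{|\xi|\le1/2\},\qquad\xi\sim\mathcal N(0,\sigma^2).$$
It lies in $[-1,1]$ and satisfies Assumption 2.1. Our opponents play the same pure action at both steps. The composite features therefore reveal nothing beyond the label and the menu.

### E.2 Hiding a Large Coordinate in a Gaussian Vector

We use the self-decomposability of the gamma distribution (Gaver & Lewis, 1980). In the *reference experiment*, draw the following independently:

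- a uniform index $i^\star\in[k]$ and a Haar orthogonal $k\times k$ matrix $O$;
- a vector $W\sim\mathcal N(0,(1-\alpha)I_k)$;
- $R=R_0+\sum_{l=1}^{(k-1)/2}\beta_lR_l$, with independent $R_0\sim\chi_1^2$, $R_l\sim\chi_2^2$ and $\beta_l\sim\mathrm{Ber}(\alpha)$.

Let $Z$ be $W$ with coordinate $i^\star$ replaced by $\sqrt R$. Call the draw *good* if
$$\tfrac34k^{1/4}\le\sqrt R\le\tfrac54k^{1/4}\qquad\text{and}\qquad\|W\|_\infty\le\tfrac14k^{1/4}.$$

**Lemma E.1.** *The vector $OZ$ is standard Gaussian and independent of $i^\star$. The draw is good with probability $1-e^{-\Omega(\sqrt k)}$.*

*Proof.* For $x<1/2$,
$$\mathbb Ee^{xR}=(1-2x)^{-1/2}\Big(\frac{1-2(1-\alpha)x}{1-2x}\Big)^{(k-1)/2}.$$
Multiplying by the moment generating function of $(1-\alpha)\chi_{k-1}^2$ gives $(1-2x)^{-k/2}$. So, given $i^\star$, the vector $OZ$ is rotation invariant with squared norm $\chi_k^2$. This proves the first claim.

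The displayed expression is at most $(1-2x)^{-1/2}\exp(\alpha(k-1)x/(1-2x))$. Chernoff's bound with $x=\pm1/20$ shows that $R\notin[\frac9{16}\sqrt k,\frac{25}{16}\sqrt k]$ has probability $e^{-\Omega(\sqrt k)}$. The condition on $W$ fails with probability at most $2ke^{-\sqrt k/32}$. ∎

### E.3 A Gaussian Experiment

Draw $\theta\sim\mathcal N(0,I_d/4)$ and independent uniform indices $i_1,\dots,i_J\in[k]$. Phase $j\in[J]$ has $n$ episodes, label $j$ and a fixed menu $(\psi_a)_a$ in the ball of radius $1/(2\sqrt d)$. The learner is shown this menu rounded to $\mathcal M$. For now, its second reward is $\mathcal N(\langle\psi_a,\theta\rangle,\sigma^2)$, without rounding or truncation. Extend the algorithm arbitrarily to real rewards.

Each phase will use one draw of the reference experiment. Let $\mathcal H_j$ contain the learner's random seed, together with the actions, rewards and variables $(i^\star,O,R)$ of all earlier phases.

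**Lemma E.2.** *The menus can be generated from $\theta$, the indices, the past actions and rewards, and private randomness so that the following holds in each phase $j$. Given $\mathcal H_j$, the tuple $(i_j,O,W,R)$ has the reference law, and $\langle\psi_a,\theta\rangle=\rho Z_a$ for all $a$.*

*Proof.* We maintain this invariant, conditionally on $\mathcal H_j$:

- $\theta\sim\mathcal N(\bar\theta,\Sigma)$, where $\Sigma$ has rank $d-j+1$;
- the precision $P=\Sigma^+$ satisfies $\operatorname{tr}P\le4d+65(j-1)\sqrt d\le5d$;
- $(i_j,\dots,i_J)$ is uniform and independent of $\theta$.

It holds for $j=1$.

*Constructing the menu.* At most $d/4$ eigenvalues of $P$ exceed $32$. Hence the eigenvectors of $\Sigma$ with eigenvalue at least $1/32$ span a space of dimension at least $3d/4-J$. Choose a $k$-dimensional subspace of it orthogonal to $\bar\theta$. Let the columns of $L$ be a $\Sigma$-orthonormal basis of that subspace. Then
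$$L^\top\Sigma L=I_k,\qquad L^\top\bar\theta=0,\qquad\|L\|_{\rm op}^2\le32.$$
The vector $g=L^\top\theta$ is standard Gaussian. It is independent of $\theta^\perp=\theta-\bar\theta-\Sigma Lg$.

Draw $(O,W,R)$ from its conditional law in the reference experiment given $i^\star=i_j$ and $OZ=g$. By Lemma E.1, the tuple $(i_j,O,W,R)$ has the reference law and is independent of $\theta^\perp$. Set $\psi_a=\rho LOe_a$. Then
$$\|\psi_a\|_2^2\le32\rho^2\le\frac1{4d},\qquad\langle\psi_a,\theta\rangle=\rho\langle Oe_a,OZ\rangle=\rho Z_a.$$

*Updating the posterior.* Since $L^\top\theta^\perp=0$, we have $\|\theta-\bar\theta\|_P^2=\|g\|_2^2+\|\theta^\perp\|_P^2$. Now condition also on $(i_j,O,R)$. The vector $g$ lies on the hyperplane $\langle Oe_{i_j},g\rangle=\sqrt R$, with density proportional to $\exp(-\|g\|_2^2/(2(1-\alpha)))$. The vector $\theta^\perp$ remains independent of $g$, with unchanged law.

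The learner's actions are functions of its seed and observations. So the rewards of the phase only multiply this density by their Gaussian likelihoods. The new posterior is therefore Gaussian on an affine subspace of one dimension less. Its precision is the compression, to the directions of that subspace, of
$$P+\frac\alpha{1-\alpha}LL^\top+\sigma^{-2}\sum_{t\in\text{phase }j}\psi_{a_t}\psi_{a_t}^\top,$$
where $a_t$ is the learner's second action. Compression does not increase the trace. Thus the trace grows by at most $64\alpha k+32n\rho^2/\sigma^2\le65\sqrt d$. The later indices have not been used, so the invariant holds for $j+1$. ∎

**Lemma E.3.** *In this experiment, with probability at least $0.8$, all phases are good, $\|\theta\|_2\le\sqrt d$, and the learner misses the index of the current phase in at least $Jn/2$ episodes.*

*Proof.* We use the change of measure of Auer et al. (2002). Condition on $\mathcal H_j$ and a good $(O,W,R)$. The menu is then fixed, and $i_j$ is still uniform.

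Let $\mathbb P_i$ be the law of the phase when $i_j=i$. Let $\mathbb P_0$ be its law with the same displayed menu and reward means $\rho W$. Let $N_i$ count the plays of $i$ at the second step. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=\mathbb E_0[N_i]\frac{\rho^2(\sqrt R-W_i)^2}{2\sigma^2}\le\mathbb E_0[N_i]\frac{9k}{3200n}.$$
Using $\sum_iN_i=n$, Pinsker's inequality and Jensen's inequality,
$$\frac1k\sum_i\frac{\mathbb E_iN_i}n\le\frac1k+\frac3{80}.$$

By Lemma E.1, the expected fraction of the $Jn$ episodes in which the learner hits the current index is at most $0.05$ for large $d$. By Markov's inequality, this fraction exceeds $1/2$ with probability at most $0.1$. Some phase is bad with probability at most $Je^{-\Omega(\sqrt k)}=o(1)$. Finally, $\mathbb P(\|\theta\|_2>\sqrt d)=\mathbb P(\chi_d^2>4d)=o(1)$. ∎

### E.4 Proof of Theorem 4.7

*Part (a).* Fix $(\theta,i_1,\dots,i_J)$ with $\|\theta\|_2\le\sqrt d$. In the game of Appendix E.1, the opponent applies the construction of Lemma E.2 to the observed actions and rewards.

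In phase $j$, it plays label $j$. It uses the rounded menu if action $i_j$ beats every other action in that menu by at least $\Delta/2$ in mean reward. Otherwise it uses the zero menu. It also uses the zero menu after episode $Jn$. In a good phase the unrounded gaps are at least $\Delta$. Rounding moves each mean by at most $\Delta/4$, so the rounded menu is used.

The comparator plays $i_j$ at every second-step infoset with label $j$. It is fixed before play starts. In every episode, its mean reward is at least that of the learner's action. If $\|\theta\|_2>\sqrt d$, we substitute the game with zero rewards, whose regret is zero.

Couple this process with the Gaussian experiment. Suppose that $\|\theta\|_2\le\sqrt d$, the histories agree and the current phase is good. Then the two reward laws have total variation distance at most
$$\mathbb P(|\xi|>1/2)+\epsilon\sqrt d/\sigma\le3T^{-2}.$$
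So with probability at least $0.8-3/T\ge1/2$, the processes agree and the event of Lemma E.3 occurs. The regret against the comparator, averaged over $(\theta,i_1,\dots,i_J)$, is therefore at least
$$\frac12\cdot\frac{Jn}2\cdot\frac\Delta2=\frac{\sigma J\sqrt{kn}}{320}\ge c_0\sqrt{\frac{dT\min(m,\sqrt d)}{\log T}}.$$
Some fixed choice of $(\theta,i_1,\dots,i_J)$ attains at least this average.

*Part (b).* This is the usual full-information argument. Take $\theta=\sqrt d\,e_1$, and use each label for $\lfloor T/m\rfloor$ episodes. In episode $t$, draw an independent uniform sign $\varsigma_t$. Give action $1$ the feature $\varsigma_te_1/(2\sqrt d)$, and give all other actions its negative. Use the zero menu in the remaining episodes.

A post-episode learner chooses its policy independently of $\varsigma_t$, so its expected reward is zero. The best fixed policy earns $\frac12\sum_{j=1}^m|\sum_{t:\,\text{label }j}\varsigma_t|$. By Khintchine's inequality, the expectation of this quantity is at least
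$$\frac m2\sqrt{\lfloor T/m\rfloor/2}\ge\frac{\sqrt{mT}}4.$$
Hence some deterministic sequence of signs forces $\mathfrak R_T\ge\sqrt{mT}/4$. ∎
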